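\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.45cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}

\title{Restart-Free Barrier Sliding:\\ Every Self-Concordant Barrier at Its Own Interior-Point Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex optimization over a compact set defined by $m$ constraints, given a strictly feasible starting point. The $i$th constraint is accessed through the exact gradient and Hessian of a $\nu_i$-self-concordant barrier. Classical path following calls every barrier $\cO(\sqrt\nu\log(\nu/\epsilon))$ times, where $\nu=\nu_1+\dots+\nu_m$. We prove that this complexity separates. For a linear or convex quadratic objective, a deterministic restart-free method finds an $\epsilon$-solution with $\cO(\sqrt{\nu_i}\log(m/\epsilon))$ calls to the $i$th barrier, \emph{for all $i$ simultaneously}. It still takes only $\cO(\sqrt\nu\log(m/\epsilon))$ steps, each of which solves $\cO(\log(2\nu))$ linear systems with one matrix. The initial gap and the asymmetry of the starting point enter inside the logarithms. The method adapts the weights of the barriers, and we show that no central path with weights fixed from the $\nu_i$ alone has this property. We then add a smooth and a stochastic nonsmooth convex term, both defined on the whole Euclidean space. Their oracles are called as often, in order of magnitude, as in gradient sliding with exact proximal steps, and the bounds for the individual barriers hold in expectation and with high probability.
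\end{abstract}

\section{Introduction}
We study composite convex problems
\begin{equation}\label{prob}
\min_{x\in X}\ \Psi(x):=f(x)+h(x)+\chi(x),
\end{equation}
where $f$ is smooth and $h$ is nonsmooth. The pair $(X,\chi)$ is not assumed to have a simple proximal mapping. Instead, it is assembled from $m$ convex pieces:
\begin{equation}\label{lift}
\begin{gathered}
Q=\{y\in\R^d: B_iy\in Q_i,\ i=1,\dots,m\},\qquad X=P(Q),\\
\chi(x)=\frac\mu2\|x\|^2+\min\{\ip cy: y\in Q,\ Py=x\}.
\end{gathered}
\end{equation}
Here $\mu\ge0$, the maps $B_i$ are linear, $P:\R^d\to\R^n$ is affine, and $Q_i$ has a $\nu_i$-self-concordant barrier $\phi_i$. A \emph{call} to $\phi_i$ returns its gradient and Hessian at one point. Linear, conic quadratic and semidefinite constraints fit \eqref{lift}. So do total variation, overlapping group norms and nuclear norms on bounded sets.

The oracles of a composite problem can differ greatly in cost, and gradient sliding aims to call each one only as often as its own component requires. Lan \cite{Lan16} showed that, under $\mu$-strong convexity, $\cO(\sqrt{L/\mu}\log(1/\epsilon))$ gradients of an $L$-smooth $f$ suffice even though $h$ needs $\cO(1/\epsilon)$ subgradients. Lan and Ouyang \cite{LO} treated smoothed max-form functions. Wu, Xu and Zhang \cite{WXZ}, whose paper is our starting point, removed the restarts from both methods. They also allowed an abstract smoothing family whose parameter changes while the method runs. Further separation results appear in \cite{Ivanova,WOZL}. The methods of \cite{Lan16,LO,WXZ} treat $(X,\chi)$ as one simple object and solve an exact proximal problem at every inner iteration.

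For sets such as $Q$, the general tool is the interior-point theory of Nesterov and Nemirovskii \cite{NN}. The barriers are added, and their sum has parameter $\nu=\sum_i\nu_i$. A linear function is then minimized in $\cO(\sqrt\nu\log(\nu/\epsilon))$ Newton steps, each of which calls all barriers. Thus every constraint pays for all the others. An expensive constraint with $\nu_i=1$ is evaluated at least of order $\sqrt m$ times.

Lazy updating reduces the \emph{total} work. Karmarkar's partial updating \cite{Karmarkar} and robust path following \cite{CLS,LSZ} update a constraint of bounded dimension only polylogarithmically often on average. Dong et al.\ \cite{Dong} minimize a sum of functions of $d_i$ variables each with $\cO(\sum_id_i\log(1/\epsilon))$ subgradient calls in total. These analyses control a sum over the constraints, which leaves room for one constraint to be used polynomially often in $m$. Weighted central paths \cite{Madry,LS} have been used to reduce the number of Newton steps, to a bound that is common to all constraints.

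For nonlinear objectives, proximal path following \cite{TKC} takes $\cO(\sqrt\nu\log(\nu/\epsilon))$ steps, each a proximal problem for the objective in a local metric. Gatmiry and Mhammedi \cite{GM} process $T$ subgradients with $\widetilde\cO(\sqrt{\nu T})$ barrier Hessians, and use barrier gradients at every iteration. Both work with a single barrier. This leads to the following question:
\emph{Does the sliding principle hold for interior-point methods? That is, can every barrier be called only as often as if it were alone, while $f$ and $h$ keep their own complexities?}

\subsection{Contributions}
The answer is yes, up to replacing $\log(1/\epsilon)$ by $\log(m/\epsilon)$. We assume that $Q$ is compact and that a strictly feasible $y_0$ is given. Let $\Delta$ bound the initial gap, let $\alpha$ bound the asymmetry of $Q$ about $y_0$ (Assumption~\ref{ass:Q}), and put
\[
\Lambda:=\log\frac{2m\alpha\Delta}{\epsilon},\qquad 0<\epsilon\le\Delta .
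\]
\begin{itemize}
\item We give a \textbf{R}estart-\textbf{F}ree \textbf{B}arrier \textbf{S}liding (\textbf{RF-BS}) method. For a linear or convex quadratic objective, it finds an $\epsilon$-solution with
\[
\cO(\sqrt{\nu_i}\,\Lambda)\ \text{ calls to $\phi_i$, for every $i=1,\dots,m$,}
\]
in $\cO(\sqrt\nu\,\Lambda)$ steps (Theorem~\ref{thm:main}). To our knowledge, no simultaneous bound with subpolynomial dependence on $m$ was known for general barriers, even for a linear objective. The key rule is that each barrier has its own weight, which is multiplied by $1+\Theta(1/\sqrt{\nu_i})$ whenever that barrier is called.

\item We combine RF-BS with gradient sliding to solve \eqref{prob}, when $f$ and $h$ are defined on all of Euclidean $\R^n$ (Theorem~\ref{thm:comp}). For $\mu>0$, the method uses $\cO((1+\sqrt{L/\mu})\log(2\Delta/\epsilon))$ gradients of $f$. For $h$ it uses $\cO(1/\epsilon)$ stochastic subgradients, or $\cO(1/\sqrt\epsilon+\sigma^2/\epsilon)$ smoothed gradients of variance $\sigma^2$. These are the orders obtained in \cite{WXZ} with exact proximal steps. Each $\phi_i$ is called $\cO(\sqrt{\nu_i}\Lambda)$ times in expectation. The case $\mu=0$ is also covered.

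\item For any weights fixed from the $\nu_i$ alone, tracking the weighted central path to constant accuracy can take $\Omega(\sqrt m)$ Dikin ellipsoids of a barrier with $\nu_i=1$. RF-BS needs $\cO(\log m)$ calls on the same instance (Proposition~\ref{prop:fixed}). For $\epsilon\le1/(4m)$, the bounds of Theorem~\ref{thm:main} are also shown to be sharp among short-step methods (Proposition~\ref{prop:short}). We claim no lower bound for unrestricted methods.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:bs} presents RF-BS and proves the separation theorem. Section~\ref{sec:comp} treats problem \eqref{prob}. Section~\ref{sec:ex} contains the two lower bounds and some examples, and Section~\ref{sec:end} concludes.

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $\cO(\cdot)$ hides only absolute constants in all formal statements, and arithmetic is exact. Linear functions count as convex quadratics.

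Let $K$ be a closed convex set with nonempty interior that contains no line. A \emph{$\vartheta$-self-concordant barrier} for $K$ is a $C^3$ function $\phi$ on $\inte K$ that has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
\[
|D^3\phi(x)[\xi,\xi,\xi]|\le2\|\xi\|_x^3,\qquad \|\nabla\phi(x)\|_{x,*}\le\sqrt\vartheta .
\]
Here $\|\xi\|_x=\ip{\nabla^2\phi(x)\xi}{\xi}^{1/2}$ and $\|\cdot\|_{x,*}$ is the dual norm. One always has $\vartheta\ge1$. The \emph{Dikin ellipsoid} at $x$ is $\{x+\xi:\|\xi\|_x<1\}$.

\section{Barrier sliding without restart}\label{sec:bs}
RF-BS is a procedure with a persistent state. The state contains a point $y$ and a number $A\ge1$, which plays the role of time. Given a convex quadratic $q$ and a target $A'$, the procedure advances $A$ to $A'$. Each step computes an unconstrained trial point $z$ and a mass $a>0$, and averages:
\begin{equation}\label{avg}
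A^+=A+a,\qquad A^+y^+=Ay+az .
\end{equation}
The point $z$ may be infeasible, but $y$ stays strictly feasible. For each $i$, the state also contains:
\begin{itemize}
\item the point $\hat y_i$ of the last call to $\phi_i$, and $H_i=\nabla^2\phi_i(\hat y_i)$;
\item a weight $w_i>0$;
\item a vector $p_i$ that approximates $\nabla\phi_i(B_iy)$, and its error $e_i$ as measured at the last call;
\item a clock $\ell_i$, which bounds the distance that $B_iy$ has moved since the last call.
\end{itemize}
We write $\|\cdot\|_i$ and $\|\cdot\|_{i,*}$ for the local norms of $\phi_i$ at $\hat y_i$, and set
\[
r=\frac1{20},\qquad \kappa_i=\frac{r}{100\sqrt{\nu_i}},\qquad W=\sum_iw_i\nu_i,\qquad |\omega|=\Big(\sum_iw_i\omega_i^2\Big)^{1/2}\quad(\omega\in\R^m).
\]
Let $\bar A$ be the largest integer power of $1+r$ that does not exceed $A$. For a vector $\omega\in\R^m$ of clock speeds, define
\begin{equation}\label{dir}
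v(\omega)=\arg\min_{v\in\R^d}\Big\{\bar A\,q(y+v)+\sum_iw_i\Big(\frac12\|B_iv\|_i^2-\frac{\omega_i}r\ip{e_i}{B_iv}\Big)\Big\},
\qquad \Phi_i(\omega)=\|B_iv(\omega)\|_i .
\end{equation}
Computing $v(\omega)$ means solving a linear system whose matrix does not depend on $\omega$. It requires no oracle call. Algorithm~\ref{alg:bs} gives the full method.

\begin{algorithm}[ht]
\caption{Restart-free barrier sliding (RF-BS)}\label{alg:bs}
\begin{algorithmic}[1]
\REQUIRE $y_0$, $\alpha\ge1$, $\Delta>0$, and $\nu_1,\dots,\nu_m$.
\STATE \textbf{Initialization (once).} Set $A=1$, $y=y_0$ and $W_0=\Delta/(100+\alpha)$. For each $i$, call $\phi_i$ at $\hat y_i=B_iy_0$ and set $p_i=\nabla\phi_i(\hat y_i)$, $e_i=0$, $\ell_i=0$, $w_i=w_i^0:=\frac{W_0}2\big(\frac1\nu+\frac1{m\nu_i}\big)$.
\STATE \textbf{Procedure} $\mathrm{BS}(q,A')$:
\WHILE{$A<A'$}
\STATE Set $\rho=|\Phi(0)|$, $\beta_i=\frac\rho4\sqrt{\nu_i/(\nu w_i)}$ and $T=\lceil\log_4(5\sqrt\nu)\rceil$.
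\STATE From $\omega^0=0$, iterate $\omega^{t+1}=\Phi(\omega^t)+\beta$. Set $\omega=\omega^T$, $v=v(\omega)$, $z=y+v$.
\STATE Set $\tau=\min\big\{1-\frac{A}{\min\{A',(1+r)\bar A\}},\ \min_{i:\,\omega_i>0}\frac{r-\ell_i}{\omega_i}\big\}$ and $a=\frac{\tau A}{1-\tau}$.
\STATE For all $i$, set $p_i\leftarrow p_i+\frac a{\bar A}\big(H_iB_iv-\frac{\omega_i}re_i\big)$ and $\ell_i\leftarrow\ell_i+\tau\omega_i$.
\STATE Set $y\leftarrow y+\tau v$ and $A\leftarrow A+a$.
\IF{$\max_i\ell_i=r$}
\FOR{all $i$ with $\ell_i\ge r/2$}
\STATE Call $\phi_i$ at $\hat y_i\leftarrow B_iy$ and update $H_i$.
\STATE Set $w_i\leftarrow(1+\kappa_i)w_i$, $\ p_i\leftarrow p_i/(1+\kappa_i)$, $\ e_i\leftarrow p_i-\nabla\phi_i(\hat y_i)$, $\ \ell_i\leftarrow0$.
\ENDFOR
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

A \emph{step} is one pass through the while loop. A \emph{round} is one execution of the body of the if statement, and its calls can be made in parallel. A \emph{period} of $\phi_i$ is the sequence of steps from one call to $\phi_i$ until the next. Initially $W=W_0$, and $W$ never decreases. Since $\tau=a/A^+$, the update satisfies \eqref{avg}, and $\tau\le\log(A^+/A)$.

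The mechanism is as follows. A barrier that is called often becomes heavy, and a heavy barrier slows the motion in its own metric. The number of calls to $\phi_i$ is determined by $\log(w_i/w_i^0)$, so one bound on $W$ controls all the counts. To bound $W$, we show that the motion which triggers a call also pays for the added weight.

Several ingredients have precedents. For $e_i=0$, \eqref{dir} is an affine-scaling step \cite{Dikin}, and applying it at a running average acts like Hessian-driven damping \cite{AABR}. Reusing old Hessians goes back to \cite{Karmarkar}. Raising the weights of troublesome constraints is an idea of Clarkson \cite{Clarkson}, and M\k{a}dry \cite{Madry} used a form of it in path following. The term $\beta$ keeps every weight from falling behind, as the fixed-share rule does in online learning \cite{HW}.

\subsection{Complexity analysis}
We begin with standard properties of barriers.

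\begin{lemma}\label{lem:sc}
Let $\phi$ be a $\vartheta$-self-concordant barrier for $K$, and let $x\in\inte K$ and $u\in K$.
\begin{itemize}
\item[(a)] If $\|\xi\|_x\le s<1$, then $x+\xi\in\inte K$, $\ \|\cdot\|_{x+\xi,*}\le\|\cdot\|_{x,*}/(1-s)$, and
\[
\|\nabla\phi(x+\xi)-\nabla\phi(x)-\nabla^2\phi(x)\xi\|_{x,*}\le s^2/(1-s).
\]
\item[(b)] $\ip{\nabla\phi(x)}{u-x}\le\vartheta$.
\item[(c)] If $\|p-\nabla\phi(x)\|_{x,*}\le1/4$, then $\ip p{u-x}\le2\vartheta$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a) and (b), see \cite[Sections 5.1--5.3]{Nesterov}. It is also shown there that a self-concordant function with Newton decrement $s<1$ at $x$ has a minimizer $x'$ with $\|x'-x\|_x\le s/(1-s)$. Applied to $\phi-\ip p\cdot$, this gives $\nabla\phi(x')=p$ and $\|x'-x\|_x\le1/3$. By (b) at $x'$, we get $\ip p{u-x}\le\vartheta+(\sqrt\vartheta+1/4)/3\le2\vartheta$.
\end{proof}

The following assumption is in force from now on.

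\begin{assumption}\label{ass:Q}
Each $\phi_i$ is a $\nu_i$-self-concordant barrier for $Q_i$, and $Q$ is compact. We are given $y_0$ with $B_iy_0\in\inte Q_i$ for all $i$, and $\alpha\ge1$ such that $y_0-(u-y_0)/\alpha\in Q$ for all $u\in Q$.
\end{assumption}

One may take $\alpha=\operatorname{diam}(Q)/\operatorname{dist}(y_0,\partial Q)$, so $y_0$ need not be central. Compactness implies $\bigcap_i\ker B_i=\{0\}$, so the minimizer in \eqref{dir} exists and is unique.

The next lemma shows that the clocks run faster than the motion in every block, but not much faster in aggregate.

\begin{lemma}\label{lem:dir}
Suppose that $\|e_i\|_{i,*}\le r/4$ for all $i$ at the start of a step. Then, for all $i$,
\begin{equation}\label{speeds}
\|B_iv\|_i\le\omega_i,\qquad |\omega|\le2|\Phi(\omega)|,\qquad |\omega|\le2\rho\le 8\sqrt{\nu w_i/\nu_i}\;\omega_i .
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi=v(\omega')-v(\omega'')$. Subtract the two optimality conditions for \eqref{dir} and take the inner product with $\xi$. Since $\nabla q$ is monotone,
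\[
\sum_iw_i\|B_i\xi\|_i^2\le\frac14\sum_iw_i|\omega_i'-\omega_i''|\,\|B_i\xi\|_i .
\]
By the Cauchy--Schwarz and triangle inequalities, $|\Phi(\omega')-\Phi(\omega'')|\le|\omega'-\omega''|/4$. Since $|\beta|=\rho/4$, it follows that $|\omega^{t+1}-\omega^t|\le\frac54\rho\,4^{-t}$. Summing gives $|\omega|\le2\rho$. Together with $\omega_i\ge\beta_i$, this proves the last claim.

By the choice of $T$, we have $|\omega^{T+1}-\omega|\le\rho/(4\sqrt\nu)$. The $i$th coordinate of this difference is therefore at most $\rho/(4\sqrt{\nu w_i})\le\beta_i$ in absolute value. Hence $\omega_i\ge\omega_i^{T+1}-\beta_i=\Phi_i(\omega)$, which is the first claim.

Finally, $|\omega|\le|\omega^{T+1}|+\rho/4\le|\Phi(\omega)|+\rho/2$ and $\rho\le|\Phi(\omega)|+|\omega|/4$. These give $|\omega|\le\frac{12}7|\Phi(\omega)|$.
\end{proof}

\begin{lemma}\label{lem:inv}
Initially, and at the end of every step both before and after a possible round, we have $B_iy\in\inte Q_i$ and
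\begin{equation}\label{inv}
\|B_iy-\hat y_i\|_i\le r,\qquad \|e_i\|_{i,*}\le\frac r4,\qquad \|p_i\|_{i,*}\le\frac54\sqrt{\nu_i},\qquad \|p_i-\nabla\phi_i(B_iy)\|_{B_iy,*}\le r .
\end{equation}
\end{lemma}
\begin{proof}
The claims hold initially. We use induction on the steps, so Lemma~\ref{lem:dir} applies to all steps up to the present one. Fix $i$, and let the sums below run over the steps of its current period.

Put $\xi=B_iy-\hat y_i=\sum\tau B_iv$. Then $\|\xi\|_i\le\sum\tau\omega_i=\ell_i\le r$, so $B_iy\in\inte Q_i$. In each step $a/\bar A=\gamma\tau$, where $\gamma=A^+/\bar A\in[1,1+r]$. Consequently
\[
p_i=\nabla\phi_i(\hat y_i)+H_i\xi+(1-\zeta)e_i+\sum(\gamma-1)\tau H_iB_iv,
\qquad \zeta=\frac1r\sum\gamma\tau\omega_i\in\Big[\frac{\ell_i}r,\,1+r\Big].
\]
The last sum in $p_i$ has dual norm at most $r^2$, and $|1-\zeta|\le1$. Thus $\|p_i\|_{i,*}\le\sqrt{\nu_i}+r+r/4+r^2\le\frac54\sqrt{\nu_i}$. By Lemma~\ref{lem:sc}(a),
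\begin{equation}\label{res}
\|p_i-\nabla\phi_i(B_iy)\|_{B_iy,*}\le\frac r{1-r}\Big(\frac{|1-\zeta|}4+r+\frac r{1-r}\Big)\le r .
\end{equation}
This proves \eqref{inv} before the round.

If $\phi_i$ is now called, then $\ell_i\ge r/2$, so $|1-\zeta|\le1/2$. The middle expression in \eqref{res} is then at most $\frac{20}{19}(\frac18+\frac1{20}+\frac1{19})r<0.24\,r$. The new error is
\[
e_i^{\rm new}=\frac{p_i-\nabla\phi_i(B_iy)-\kappa_i\nabla\phi_i(B_iy)}{1+\kappa_i}.
\]
Its dual norm at $B_iy$ is at most $0.24\,r+\kappa_i\sqrt{\nu_i}=r/4$. Since now $\hat y_i=B_iy$, all of \eqref{inv} follows.
\end{proof}

We can now state the basic guarantee. The quadratics passed to the procedure may be chosen adaptively and in any way. In a sum over steps, each of $q,a,z,\tau,\omega,W$ has the value used in that step, before its round.

\begin{theorem}\label{thm:bs}
Under Assumption~\ref{ass:Q}, every invocation of $\mathrm{BS}$ terminates. Consider any finite sequence of invocations with convex quadratics, and let $W'$ be the final value of $W$.
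\begin{itemize}
\item[(a)] For every $u\in Q$,
\begin{equation}\label{energy}
\sum_{\rm steps}a\ip{\nabla q(z)}{z-u}+98\,W'\le\Delta+22\sum_{\rm steps}\tau W .
\end{equation}
\item[(b)] For every $i$, the number of calls to $\phi_i$ is at most $1+2001\sqrt{\nu_i}\log(2mW'/W_0)$.
\item[(c)] The number of rounds is $\cO(\sqrt\nu\log(2W'/W_0))$. The number of other steps is at most the number of invocations plus $21\log A$, where $A$ is the final time.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Termination.} After a round all clocks are below $r/2$. Hence
\begin{equation}\label{between}
\text{from one round (or the start) to the next, some clock advances by at least }r/2 .
\end{equation}
Let $w_{\min}=\min_iw_i^0$. If $\sum_iw_i\|B_i\xi\|_i^2\le w_{\min}/4$, then $y+\xi\in Q$ by \eqref{inv} and Lemma~\ref{lem:sc}(a). Therefore
\[
\sum_iw_iB_i^\top H_iB_i\succeq\frac{w_{\min}}{4\operatorname{diam}(Q)^2}\,I .
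\]
The optimality condition for $v(0)$ gives $\rho^2\le\bar A\|\nabla q(y)\|\,\|v(0)\|$. Since $y\in Q$, it follows that $\rho$ is bounded during an invocation, and so is $\omega_i\le2\rho/\sqrt{w_{\min}}$. As $\sum\tau\le\log A'$, \eqref{between} allows only finitely many rounds. A step without a round ends at $A'$ or at a power of $1+r$. This proves termination and the second statement in (c).

\emph{Proof of (a).} Put $S=\sum_iw_iB_i^\top p_i$ and $\mathcal E=\ip S{y-u}$. A round leaves each product $w_ip_i$ unchanged, so it changes neither $S$ nor $\mathcal E$. In a step, the optimality condition for \eqref{dir} gives $S^+-S=-a\nabla q(z)$. Using $z=y+v$ and $y^+=y+\tau v$, we obtain
\begin{equation}\label{ident}
-a\ip{\nabla q(z)}{z-u}=\mathcal E^+-\mathcal E+\ip{S^+-S}v-\tau\ip{S^+}v .
\end{equation}
By \eqref{speeds}, \eqref{inv} and $a/\bar A\ge\tau$,
\begin{align*}
\ip{S^+-S}v&\ge\frac a{\bar A}\Big(|\Phi(\omega)|^2-\frac14|\omega|\,|\Phi(\omega)|\Big)\ge\frac\tau2|\Phi(\omega)|^2\ge\frac\tau8|\omega|^2,\\
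\ip{S^+}v&\le\frac54\sum_iw_i\sqrt{\nu_i}\,\omega_i\le\frac54\sqrt W|\omega| .
\end{align*}
Since $\frac{13}4\sqrt W|\omega|\le\frac18|\omega|^2+22W$, identity \eqref{ident} yields
\begin{equation}\label{onestep}
a\ip{\nabla q(z)}{z-u}+2\tau\sqrt W|\omega|\le\mathcal E-\mathcal E^++22\,\tau W .
\end{equation}
A call to $\phi_i$ in a round increases $W$ by
\[
\kappa_iw_i\nu_i\le\frac{w_i\sqrt{\nu_i}\,\ell_i}{50}=\frac1{50}\sum_{\rm period}\tau w_i\sqrt{\nu_i}\,\omega_i ,
\]
because $\ell_i\ge r/2$. Summing over all such calls and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{growth}
100\,(W'-W_0)\le2\sum_{\rm steps}\tau\sqrt W|\omega| .
\end{equation}
Lemma~\ref{lem:sc}(b), applied with the feasible point $y_0-(u-y_0)/\alpha$, shows that initially $\mathcal E\le\alpha W_0$. Lemma~\ref{lem:sc}(c) and \eqref{inv} show that at the end $\mathcal E\ge-2W'$. Now sum \eqref{onestep}, and use \eqref{growth} and $(100+\alpha)W_0=\Delta$. This gives \eqref{energy}.

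\emph{Proof of (b).} If $\phi_i$ has been called $N_i$ times, then
\[
W'\ge w_i\nu_i=(1+\kappa_i)^{N_i-1}w_i^0\nu_i\ge(1+\kappa_i)^{N_i-1}\frac{W_0}{2m}.
\]
The claim follows from $1/\log(1+\kappa_i)\le1+1/\kappa_i\le2001\sqrt{\nu_i}$.

\emph{Proof of (c).} Let $V=\sqrt{W_0}+\frac1{50}\sum\tau|\omega|$, with the sum over the steps made so far. Consider a complete or incomplete period of $\phi_i$ in which its weight is $w$. In this period $\sum\tau\omega_i\le r$, so the last inequality of \eqref{speeds} gives
\[
\frac1{50}\sum_{\rm period}\tau|\omega|\le\frac{8r}{50}\sqrt{\frac{\nu w}{\nu_i}}=16\kappa_i\sqrt{\nu w}\le48\sqrt\nu\Big(\sqrt{(1+\kappa_i)w}-\sqrt w\Big).
\]
The right side telescopes over the periods. Since $W_0\le2\nu w_i^0$, we obtain at all times
\begin{equation}\label{floor}
V\le50\sqrt{\nu\min_iw_i}\le50\sqrt W .
\end{equation}
The weights are constant between rounds, and $|\omega|\ge\sqrt{w_i}\,\omega_i$. By \eqref{between} and \eqref{floor}, from one round to the next $V$ increases by at least $\frac r{100}\min_i\sqrt{w_i}\ge10^{-5}V/\sqrt\nu$. As $V$ starts at $\sqrt{W_0}$ and never exceeds $50\sqrt{W'}$, the claim follows.
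\end{proof}

It remains to bound $W$. By \eqref{energy}, a lower bound on the first sum suffices. Such a bound will come from the fact that a feasible point has a nonnegative gap. We allow randomness for use in Section~\ref{sec:comp}.

\begin{lemma}\label{lem:gron}
Suppose that $2,4,\dots,2^N$ are among the targets. Let $W_j$ be the value of $W$ at the end of the invocation with target $2^j$. Let $u\in Q$ and $Z>0$. Suppose that random variables $\mathcal G_j\ge0$ and integrable random variables $R_j$ satisfy
\[
2^j\mathcal G_j\le R_j+\sum_{\text{\rm steps up to }2^j}a\ip{\nabla q(z)}{z-u},\qquad \E R_j+\Delta\le Z\,2^{j/2},\qquad 1\le j\le N .
\]
Then $\E[2^j\mathcal G_j+82\,W_j]\le2Z\,2^{j/2}$ for $1\le j\le N$.
\end{lemma}
\begin{proof}
The steps between times $2^{l-1}$ and $2^l$ have $W\le W_l$ and $22\sum\tau\le22\log2\le16$. Hence \eqref{energy} gives
\[
2^j\mathcal G_j+82\,W_j\le R_j+\Delta+16\sum_{l=1}^{j-1}W_l .
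\]
By induction on $j$, the right side is integrable, and its expectation is at most
\[
Z\,2^{j/2}\Big(1+\frac{32}{82(\sqrt2-1)}\Big)\le2Z\,2^{j/2}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:Q} holds. Let $q$ be a convex quadratic, $\Delta\ge q(y_0)-\min_Qq$ and $0<\epsilon\le\Delta$. Invoke $\mathrm{BS}(q,2^j)$ for $j=1,\dots,N$, where $N=\lceil2\log_2(4\Delta/\epsilon)\rceil$. Then the final point $y$ is strictly feasible and $q(y)-\min_Qq\le\epsilon$. Simultaneously for all $i$, the number of calls to $\phi_i$ is
\[
\cO\Big(\sqrt{\nu_i}\,\log\frac{2m\alpha\Delta}\epsilon\Big).
\]
The number of steps is $\cO(\sqrt\nu\log(2\alpha\Delta/\epsilon))$. Each step solves $\cO(\log(2\nu))$ linear systems with one positive definite $d\times d$ matrix.
\end{theorem}
\begin{proof}
Let $y^*$ minimize $q$ on $Q$. By convexity and \eqref{avg}, at time $2^j$ we have
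\[
\sum a\ip{\nabla q(z)}{z-y^*}\ge\sum a\,[q(z)-q(y^*)]\ge2^j[q(y)-q(y^*)]-\Delta .
\]
Lemma~\ref{lem:inv} gives strict feasibility, so $\mathcal G_j:=q(y)-q(y^*)\ge0$. Lemma~\ref{lem:gron} applies with $R_j=\Delta$ and $Z=2\Delta$. It gives $\mathcal G_N\le4\Delta2^{-N/2}\le\epsilon$ and $W_N/W_0\le(100+\alpha)2^{N/2}=\cO(\alpha\Delta/\epsilon)$. The counts follow from Theorem~\ref{thm:bs}(b) and (c).
\end{proof}

\begin{remark}
No centering phase is needed, and the state carries over from one invocation to the next. The accuracy $\epsilon$ is used only to decide when to stop. Overestimating $\alpha$ or $\Delta$ affects only the logarithms.
\end{remark}

\section{Composite problems with first-order oracles}\label{sec:comp}
We return to \eqref{prob}--\eqref{lift}. Define
\[
q_0(y)=\ip cy+\frac\mu2\|Py\|^2,\qquad F(y)=f(Py)+h(Py)+q_0(y).
\]
Then $\Psi(Py)\le F(y)$ on $Q$, and $\min_QF=\min_X\Psi=:\Psi^*$. Let $y^*$ minimize $F$ on $Q$, and put $x^*=Py^*$ and $x_0=Py_0$.

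\begin{assumption}\label{ass:fh}
The functions $f,h:\R^n\to\R$ are convex, and $\nabla f$ is $L$-Lipschitz and available exactly. There are $C,M,\sigma\ge0$ such that, for each $\eta>0$, some convex $h_\eta$ with subgradient selection $h_\eta'$ satisfies, on $\R^n$,
\[
h_\eta\le h\le h_\eta+\eta,\qquad h_\eta(x')\le h_\eta(x)+\ip{h_\eta'(x)}{x'-x}+\frac C{2\eta}\|x'-x\|^2+M\|x'-x\| .
\]
Given $(\eta,x)$, a stochastic oracle returns $h_\eta'(x)+\delta$. Conditionally on the past, $\E\delta=0$ and $\E\|\delta\|^2\le\sigma^2$.
\end{assumption}

The two oracle models of \cite{WXZ}, taken on all of $\R^n$, are special cases. Stochastic subgradients correspond to $h_\eta=h$ and $C=0$. A smoothing family with constants $B_h,C_h$ corresponds, after rescaling $\eta$, to $M=0$ and $C=B_hC_h$. We need the functions on $\R^n$ because their query points may lie outside $X$.

\subsection{The restart-free gradient and barrier sliding algorithm}
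Let $\Delta\ge F(y_0)-\Psi^*$ and $D\ge\|x_0-x^*\|$ be positive. If $\mu>0$, we allow $D=\infty$. \emph{Stage} $j$ is the time interval $[2^{j-1},2^j]$. Its parameters are
\begin{equation}\label{par}
\begin{gathered}
\eta_j=\Delta2^{-j/2},\qquad \lambda_j=\eta_j/D^2,\qquad \mu_j=\mu+\lambda_j,\\
n_j^f=1+\Big\lfloor2\sqrt{L/\mu_j}\Big\rfloor,\qquad
n_j^h=1+\Big\lfloor2\sqrt{\frac C{\mu_j\eta_j}}+\frac{M^2+\sigma^2}{\mu_j\eta_j}\Big\rfloor .
\end{gathered}
\end{equation}
Each $\psi\in\{f,h\}$ has its own time grid $1=A_0<A_1<\cdots$. It divides stage $j$ at the points $2^{j-1+s/n_j^\psi}$, $0\le s\le n_j^\psi$. We suppress the dependence on $\psi$ and write $x_t$ for the value of $Py$ at time $A_t$. Set $u_0=x_0$ and
\[
b_t=A_t-A_{t-1},\qquad u_t=\frac{A_tx_t-A_{t-1}x_{t-1}}{b_t},\qquad \underline x_t=\frac{A_{t-1}x_{t-1}+b_tu_{t-1}}{A_t}.
\]
By \eqref{avg}, $u_t$ is the $a$-weighted mean of $Pz$ over the steps in $[A_{t-1},A_t]$. Suppose that this interval lies in stage $j$. At time $A_{t-1}$, we query the oracle of $f$, respectively $h_{\eta_j}$, at $\underline x_t$. Its answer $g_t$ defines the model
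\begin{equation}\label{model}
q_\psi(x)=\ip{g_t}x+\frac{\mu_jA_{t-1}}{4b_t}\|x-u_{t-1}\|^2,
\end{equation}
which is kept until time $A_t$. This is the accelerated linearization underlying \cite{Lan12,Lan16,WXZ}, used on two separate grids. Algorithm~\ref{alg:comp} passes these models to $\mathrm{BS}$ in place of a proximal step.

\begin{algorithm}[ht]
\caption{Restart-free gradient and barrier sliding}\label{alg:comp}
\begin{algorithmic}[1]
\STATE Initialize Algorithm~\ref{alg:bs}, and set $N=\lceil2\log_2(30\Delta/\epsilon)\rceil$.
\WHILE{$A<2^N$}
\STATE Let $j$ satisfy $2^{j-1}\le A<2^j$.
\STATE For each $\psi\in\{f,h\}$ whose grid contains $A$, query its oracle and renew $q_\psi$ by \eqref{model}.
\STATE Set $q(z)=q_0(z)+\frac{\lambda_j}2\|Pz-x_0\|^2+q_f(Pz)+q_h(Pz)$.
\STATE Invoke $\mathrm{BS}(q,A')$, where $A'$ is the next point in the union of the two grids.
\ENDWHILE
\RETURN $\bar x=Py$.
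\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
For a step in stage $j$, put
\[
I_\psi=\ip{\nabla q_\psi(Pz)}{Pz-x^*}+\frac{\mu_j}4\|Pz-x^*\|^2 .
\]
Let $y^j$ denote the point $y$ at time $2^j$.

\begin{lemma}\label{lem:comp}
Under Assumptions~\ref{ass:Q} and \ref{ass:fh}, for $\psi\in\{f,h\}$ and $1\le J\le N$,
\[
2^J[\psi(Py^J)-\psi(x^*)]\le\psi(x_0)-\psi(x^*)+\frac{\mu_1}4\|x_0-x^*\|^2+\sum_{\text{\rm steps up to }2^J}aI_\psi+\Xi_J^\psi .
\]
Here $\Xi_J^f=0$, and $\Xi_J^h$ is integrable with $\E\,\Xi_J^h\le3\sum_{j\le J}2^j\eta_j$.
\end{lemma}
\begin{proof}
We treat $h$. The same argument applies to $f$, with $L$ in place of $C/\eta_j$, with $M=\sigma=0$, and with no smoothing error.

Consider an interval $[A_{t-1},A_t]$ in stage $j$. Write $\delta_t=g_t-h'_{\eta_j}(\underline x_t)$ and $d_t=\|u_t-u_{t-1}\|$. Since $2^{1/s}-1\le1/s$ for $s\ge1$, we have $b_t\le A_{t-1}/n_j^h$.

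We have $x_t-\underline x_t=(b_t/A_t)(u_t-u_{t-1})$. Apply the upper bound of Assumption~\ref{ass:fh} at $x_t$, and the subgradient inequality at $x_{t-1}$ and $x^*$, all with base point $\underline x_t$. This gives
\begin{align*}
\Theta_t&:=A_th_{\eta_j}(x_t)-A_{t-1}h_{\eta_j}(x_{t-1})-b_th_{\eta_j}(x^*)\\
&\le b_t\ip{g_t}{u_t-x^*}-b_t\ip{\delta_t}{u_{t-1}-x^*}+b_t(M+\|\delta_t\|)d_t+\frac{Cb_t^2}{2\eta_jA_t}d_t^2 .
\end{align*}
By \eqref{par}, the coefficient of $d_t^2$ is at most $\mu_jA_{t-1}/8$. On this interval $I_h$ is a fixed convex function of $Pz$, so Jensen's inequality yields
\[
\sum_{[A_{t-1},A_t]}aI_h\ge b_t\ip{g_t}{u_t-x^*}+\frac{\mu_j}4\Big(A_{t-1}d_t^2+A_t\|u_t-x^*\|^2-A_{t-1}\|u_{t-1}-x^*\|^2\Big).
\]
Combining the two bounds and maximizing over $d_t$, we get
\begin{equation}\label{interval}
\Theta_t\le\sum_{[A_{t-1},A_t]}aI_h+\frac{\mu_j}4\Big(A_{t-1}\|u_{t-1}-x^*\|^2-A_t\|u_t-x^*\|^2\Big)+\xi_t,
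\end{equation}
where
\[
\xi_t=\frac{2b_t^2(M+\|\delta_t\|)^2}{\mu_jA_{t-1}}-b_t\ip{\delta_t}{u_{t-1}-x^*}.
\]
The point $u_{t-1}$ is determined before $\delta_t$ is drawn. It is bounded, because $Q$ is compact and the grid is deterministic. Therefore $\xi_t$ is integrable and
\[
\E\xi_t\le\frac{4b_t(M^2+\sigma^2)}{\mu_jn_j^h}\le4b_t\eta_j .
\]
Over stage $j$, these expectations add up to at most $2\cdot2^j\eta_j$. Moreover, $h_{\eta_j}\le h\le h_{\eta_j}+\eta_j$ implies
\[
\sum_{\text{stage }j}\Theta_t\ge2^j[h(Py^j)-h(x^*)]-2^{j-1}[h(Py^{j-1})-h(x^*)]-2^j\eta_j .
\]
Now sum \eqref{interval} over stages $1,\dots,J$. Since $\mu_j$ is nonincreasing, the distance terms add up to at most $\frac{\mu_1}4\|x_0-x^*\|^2$. The claim follows with $\Xi_J^h=\sum_t\xi_t+\sum_{j\le J}2^j\eta_j$.
\end{proof}

\begin{theorem}\label{thm:comp}
Suppose that Assumptions~\ref{ass:Q} and \ref{ass:fh} hold, let $\Delta$ and $D$ be as above, and let $0<\epsilon\le\Delta$. Algorithm~\ref{alg:comp} returns $\bar x\in X$ with $\E[\Psi(\bar x)-\Psi^*]\le\epsilon$. With $\bar\mu=\mu+\epsilon/D^2$, the numbers of calls to the oracles of $f$ and $h$ are
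\begin{align*}
N_f&=\cO\Big(\log\frac{2\Delta}\epsilon+\min\Big\{\sqrt{\frac L\mu}\log\frac{2\Delta}\epsilon,\ D\sqrt{\frac L\epsilon}\Big\}\Big),\\
N_h&=\cO\Big(\log\frac{2\Delta}\epsilon+\sqrt{\frac C{\bar\mu\epsilon}}+\frac{M^2+\sigma^2}{\bar\mu\epsilon}\Big).
\end{align*}
For every $\theta\in(0,1)$, with probability at least $1-\theta$, the numbers $N_i$ of calls to the barriers satisfy
\[
N_i=\cO\Big(\sqrt{\nu_i}\,\log\frac{2m\alpha\Delta}{\epsilon\theta}\Big)\qquad\text{simultaneously for all }i,
\]
and the number of steps is $\cO\big(N_f+N_h+\sqrt\nu\log\frac{2\alpha\Delta}{\epsilon\theta}\big)$. With $\theta=1$, these last two bounds hold in expectation, and they hold surely for an exact oracle.
\end{theorem}
\begin{proof}
In stage $j$ we have
\begin{align*}
\ip{\nabla q_0(z)}{z-y^*}&=q_0(z)-q_0(y^*)+\frac\mu2\|Pz-x^*\|^2,\\
\lambda_j\ip{Pz-x_0}{Pz-x^*}&\ge\frac{\lambda_j}2\|Pz-x^*\|^2-\frac{\eta_j}2 .
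\end{align*}
Hence
\[
\ip{\nabla q(z)}{z-y^*}\ge q_0(z)-q_0(y^*)+I_f+I_h-\eta_j/2 .
\]
Multiply by $a$ and sum up to time $2^J$. Apply Jensen's inequality to $q_0$ using \eqref{avg}, and apply Lemma~\ref{lem:comp} to $f$ and $h$. This gives
\[
2^J[F(y^J)-\Psi^*]\le R_J+\sum a\ip{\nabla q(z)}{z-y^*},\qquad
R_J=\Delta+\frac{\mu_1}2\|x_0-x^*\|^2+\frac14\sum_{j\le J}2^j\eta_j+\Xi_J^h .
\]
The function $F-\frac\mu2\|P\cdot\|^2$ is convex and $y^*$ minimizes $F$ on $Q$, so $\frac\mu2\|x_0-x^*\|^2\le\Delta$. Also $\frac{\lambda_1}2\|x_0-x^*\|^2\le\Delta/2$ and $\sum_{j\le J}2^j\eta_j\le\frac72\Delta2^{J/2}$. Thus
\[
\E R_J+\Delta\le\frac72\Delta+\frac{13}4\cdot\frac72\Delta2^{J/2}\le15\Delta\,2^{J/2}.
\]
Since $y^J\in Q$, we have $\mathcal G_J:=F(y^J)-\Psi^*\ge0$. Lemma~\ref{lem:gron} with $Z=15\Delta$ gives
\[
\E[\Psi(\bar x)-\Psi^*]\le\E\mathcal G_N\le30\Delta2^{-N/2}\le\epsilon,\qquad \E[W_N/W_0]=\cO(\alpha\Delta/\epsilon).
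\]
There are at most $N_f+N_h$ invocations of $\mathrm{BS}$. By Theorem~\ref{thm:bs}(b) and (c), the single random variable $W_N/W_0$ controls all the $N_i$ and the number of rounds. Markov's inequality gives the probability bound, and concavity of the logarithm gives the bound in expectation. For an exact oracle nothing is random.

Finally, $N_\psi=\sum_{j\le N}n_j^\psi$. We have $\eta_j=2^{(N-j)/2}\eta_N$ and $\eta_N\ge\epsilon/43$, so $\mu_j\ge\bar\mu/43$. Summing geometric series in \eqref{par} gives the bound on $N_h$. The bound on $N_f$ follows from $\mu_j\ge\max\{\mu,\eta_j/D^2\}$.
\end{proof}

\begin{remark}
If $f$ is strongly convex, its quadratic part can be moved into $\chi$, as in \cite[Remark 2]{WXZ}. That case is therefore covered too.
\end{remark}

\section{Lower bounds and examples}\label{sec:ex}

\subsection{Fixed weights and short steps}
For weights $w_i>0$, the weighted central path consists of the minimizers of $t\ip cy+\sum_iw_i\phi_i(B_iy)$ for $t\ge0$. A lazy path-following method reuses a call to $\phi_i$ only within the Dikin ellipsoid of that call. The next result shows that laziness with prescribed weights cannot give Theorem~\ref{thm:main}.

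\begin{proposition}\label{prop:fixed}
Let $m\ge2$. For any $w_1,\dots,w_m>0$, there are an instance in $\R^2$ with a linear objective and $\nu_1=\dots=\nu_m=1$, and an index $i$ with $B_i=I$, such that the following holds. Covering the weighted central path up to its first $\frac12$-solution takes at least $\sqrt m/4$ Dikin ellipsoids of $\phi_i$, if each center lies in the Dikin ellipsoid of $\phi_i$ at some point of the path. On the same instance, RF-BS finds a $\frac12$-solution with $\cO(\log m)$ calls to each barrier.
\end{proposition}
\begin{proof}
Let $w_i$ be the smallest weight. Take $\phi_i(y)=-\log s$ with $s=y_2-y_1^2$, let all other barriers be $-\log(1-y_2)$, and minimize $-y_1$. Minimizing over $y_2$ shows that, on the path,
\[
s=\frac{w_i}{\sum_lw_l}(1-y_1^2)\le\frac1m .
\]
We have $\ip{\nabla^2\phi_i(y)\xi}\xi=\ip{\nabla s}\xi^2/s^2+2\xi_1^2/s$. By the first term and the concavity of $s$, every admissible center has $s\le2/m$. By the second term, its Dikin ellipsoid has width at most $2/\sqrt m$ in the coordinate $y_1$. The path runs continuously from $y_1=0$, and a $\frac12$-solution has $y_1\ge\frac12$. This proves the lower bound. For the upper bound, apply Theorem~\ref{thm:main} with the starting point $(0,\frac12)$, $\alpha=2$ and $\Delta=1$.
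\end{proof}

Call a method \emph{short-step} if it first calls $\phi_i$ at $B_iy_0$, and if each later query to $\phi_i$, as well as the image of the output under $B_i$, is within local distance $1/2$ of an earlier query to $\phi_i$. RF-BS is such a method. The next proof is the distance argument of Nesterov and Todd \cite{NT}, applied to each block.

\begin{proposition}\label{prop:short}
For any positive integers $\nu_1,\dots,\nu_m$, there is an instance with a linear objective, $\alpha=1$ and $\Delta=m/2$ with the following property. For $\epsilon<1/2$, every short-step method that finds an $\epsilon$-solution calls each $\phi_i$ at least $\sqrt{\nu_i}\log\frac1{2\epsilon}$ times. For $\epsilon\le1/(4m)$, this matches Theorem~\ref{thm:main} up to an absolute constant.
\end{proposition}
\begin{proof}
Let $Q$ be the product of the cubes $[0,1]^{\nu_i}$, each with the barrier $-\sum_l\log(y_l(1-y_l))$, and start at its center. Minimize the sum, over the cubes, of the mean coordinate of the cube. A move of local length at most $1/2$ in cube $i$ changes the vector $(\log y_l)_l$ of that cube by at most $1$ in Euclidean norm. At an $\epsilon$-solution, the mean entry of this vector is at most $\log\epsilon$, by Jensen's inequality. The vector has therefore moved by at least $\sqrt{\nu_i}\log\frac1{2\epsilon}$.
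\end{proof}

\subsection{Examples}
Assumption~\ref{ass:Q} is understood in each example.
\begin{itemize}
\item \emph{Matrix inequalities among many other constraints.} A linear matrix inequality of order $s$ has $\nu_i=s$. Its barrier is evaluated $\cO(\sqrt s\,\Lambda)$ times, however many other constraints are present. Between calls, Algorithm~\ref{alg:bs} needs only $B_i^\top H_iB_i$, $B_i^\top p_i$ and $B_i^\top e_i$. The data of the inequality are therefore accessed only $\cO(\sqrt s\,\Lambda)$ times.

\item \emph{Constraints held by separate agents.} Suppose that agent $i$ holds $B_i$ and $\phi_i$, and a coordinator runs RF-BS. Agent $i$ answers $\cO(\sqrt{\nu_i}\Lambda)$ requests, over $\cO(\sqrt\nu\Lambda)$ rounds. One run has oracle cost $\cO(\Lambda\sum_ic_i\sqrt{\nu_i})$ for every vector of costs $c_i\ge0$ per call, so these costs need not be known.

\item \emph{Fused and overlapping group lasso.} Let $h=0$ and $\chi(x)=\frac\mu2\|x\|^2+\sum_{i=1}^k\|K_ix\|$ on a Euclidean ball $X$, with $\mu>0$. For a sufficiently large $\bar t$, the $i$th term is represented by $\|K_ix\|\le t_i\le\bar t$, which has a barrier with $\nu_i=3$. By Theorem~\ref{thm:comp}, each of these barriers is called $\cO(\Lambda)$ times and $\nabla f$ is called $\cO((1+\sqrt{L/\mu})\Lambda)$ times, in $\cO((\sqrt{L/\mu}+\sqrt k)\Lambda)$ steps. Smoothing the same terms as in \cite{LO,WXZ} takes $\cO(1/\sqrt\epsilon)$ inner iterations, although those need no linear systems.
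\end{itemize}

\section{Conclusion}\label{sec:end}
We have shown that the sliding principle extends to interior-point methods. On a compact feasible set with a known strictly feasible point, each barrier can be called at the rate set by its own parameter. The other constraints enter only through a logarithm. For quadratic objectives the classical order of the number of steps is preserved. For composite objectives on Euclidean space, the first-order counts of gradient sliding are preserved as well.

Our results are theoretical, and the absolute constants in the proofs are large. Three questions remain: whether the term $\log m$ is necessary, whether the number of parallel rounds can be bounded by $\sqrt{\max_i\nu_i}$ times logarithmic factors, and whether all queries to $f$ and $h$ can be kept inside $X$.

\end{document}
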